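# On the number of unconstrained problems needed to maximize a differentiable concave function on a polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a continuously differentiable concave function on an $n$-dimensional polytope, such as a box, by means of an unconstrained method. No strict concavity, nondegeneracy or Lipschitz condition is assumed. We give a feasible active set algorithm that releases constraints on at most $d$ occasions, where $d$ is the least dimension of a face containing a solution. For functions that are concave and differentiable on all of $\mathbb R^n$, a second algorithm alternates barrier and face subproblems and tries at most $n+1$ faces. With exact subproblem solutions, it finds an exact optimum after at most $3n+2$ differentiable concave unconstrained problems. If function and gradient evaluations are free, the least worst-case number of such problems for a deterministic algorithm is exactly $n$, on every polytope. The bounds count subproblems, not the iterations spent on them.

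**Keywords:** Optimization; bound constrained problems; active set methods; penalty methods; oracle complexity.

## 1. INTRODUCTION

This paper deals with the maximization of a differentiable concave function of $n$ variables on a polytope, the main example being a box. The usual approach replaces the problem by a sequence of unconstrained ones. We ask how long that sequence has to be.

There are two classical answers. Penalty and barrier methods [8] use an infinite sequence: apart from trivial cases, a penalty is exact only if it is not differentiable [1]. Active set methods use one problem for each face they visit. Friedlander and Martínez [9] proved that finitely many changes of face suffice for any concave function with Lipschitz gradient on a box, even under degeneracy and with inexact work on the faces. Their algorithm abandons a face when an outward step gains more than the diameter times the norm of the internal gradient. It can never come back, which limits the number of releases to $3^n$.

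Later methods refined the rules for leaving a face [2, 7, 12]. Quantitative identification results depend on constants of the function, such as a condition number, an error bound or the smallest multiplier [5, 16]. The methods of Wolfe and of Lawson and Hanson can take exponentially many steps, even on quadratics [4, 6]. The best bounds known to us that do not depend on the function are the subexponential ones for randomized pivoting [11, 14].

We show that the picture changes completely if an explicit differentiable concave term may be added to the objective in each subproblem. On every polytope, we obtain the following results.

1. A feasible algorithm, with a leaving test of the type used in [9], releases constraints on at most $d$ occasions, $d$ being the least dimension of a face that contains a solution. It ends in an open face containing a solution, where the unconstrained method runs without interruption (Theorem 2.1).
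2. If the function is concave and differentiable on $\mathbb R^n$, then $n+1$ barrier subproblems and $n+1$ face subproblems suffice (Theorem 2.2). With exact solvers and $n$ line searches, they give an exact optimum (Theorem 3.1).
3. For the same functions, with free evaluations, $n$ exact unconstrained solutions are sufficient. They are also necessary for deterministic algorithms, even when the condition number is at most 2. Randomized algorithms with a bounded number of evaluations need order $n$ as well (Theorems 3.1 and 3.2).

The idea is to apply the non-returning principle to orders of magnitude instead of faces. Each mistake yields an interval that must contain a slack or a multiplier of a fixed solution. We do not learn which one, but we continue at a scale below that interval. A solution has room for only $n$ well separated scales.

Several ingredients are borrowed. Shrinking tolerances for nearly active constraints go back to Zoutendijk [20], and drawing exact conclusions from approximate solutions is the method of Tardos [17]. Guessing a face from a central point follows Ye [19]. Lemma 2.4 is a standard central path estimate, which Vavasis and Ye [18] combine with a separation of scales. The bounds of [17, 18], and those of [3] in an oracle model, concern linear objectives and depend on the numerical data of the constraints. Our lower bounds use the resisting oracle technique [15]. Exact differentiable reformulations such as [10] are of another kind, since they are built from the gradient of the objective and do not preserve concavity.

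Section 2 gives the algorithms, for an arbitrary convergent inner method. Section 3 treats exact solvers and lower bounds.

## 2. MAIN RESULTS

### General hypotheses

The problem is

$$\text{Maximize } f(x)\quad\text{s.t. } x\in\Omega=\{x\in\mathbb R^n \mid s_j(x)\ge0,\ j=1,\dots,m\},\tag{2.1}$$

where $s_j(x)=\langle a_j,x\rangle-b_j$ and $\|a_j\|=1$ in the Euclidean norm. The set $\Omega$ has nonempty interior and diameter at most $D$. The function $f$ is concave and continuously differentiable on an open convex set containing $\Omega$. Its gradient is $g$ and the optimal value is $f^*$.

For $I\subset\{1,\dots,m\}$, put

$$V_I=\{x\mid s_j(x)=0,\ j\in I\},\qquad F_I=\{x\in V_I\mid s_j(x)>0,\ j\notin I\}.$$

The nonempty sets $F_I$ are the open faces. We use constants $\bar t>0$ and $\chi\ge1$, depending only on $\Omega$, with the following property:

$$\begin{gathered}\text{if } x\in\Omega,\ 0\le t\le\bar t \text{ and } s_j(x)\le t \text{ for all } j\in I,\\ \text{then some } x'\in\Omega\cap V_I \text{ satisfies } \|x-x'\|\le\chi t.\end{gathered}\tag{2.2}$$

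Such constants exist. If $\Omega\cap V_I$ is empty, then $\max_{j\in I}s_j$ has a positive minimum on $\Omega$, and we take $\bar t$ below all these minima. Otherwise we use Hoffman's theorem [13]: the distance to a nonempty polyhedron is at most a constant times the largest violation of its constraints. For a box $l\le x\le u$ we may take $\chi=\sqrt n$ and $\bar t=\min_i(u_i-l_i)/3$.

For the analysis, fix a solution $x^*$ whose open face has the least possible dimension $d$, and write $s_j^*=s_j(x^*)$. There are multipliers $y_j^*\ge0$ with $g(x^*)+\sum_j y_j^*a_j=0$ and $y_j^*s_j^*=0$. The active normals have rank $n-d$, so by Carathéodory's theorem we may assume that at most $n-d$ multipliers are positive. Concavity gives, throughout the domain of $f$,

$$f^*-f(x)\ge\sum_j y_j^*s_j(x).\tag{2.3}$$

Both algorithms rest on the following count.

**LEMMA 2.1.** *Let $[\delta_k,T_k]$, $k=1,\dots,q$, be intervals with $0<\delta_k\le T_k$, $T_1\le\bar t$ and $\chi T_{k+1}<\delta_k$ for $k<q$. Put $J_k=\{j\mid s_j^*\le T_k\}$. Then at most $d-\dim V_{J_1}\le d$ of the intervals contain a slack $s_j^*$, and at most $n-d$ contain a multiplier $y_j^*$.*

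*Proof.* The intervals are disjoint and exclude zero, which proves the second assertion.

Put $T_{q+1}=0$ and define $J_{q+1}$ accordingly. Then $V_{J_1}\subset\dots\subset V_{J_{q+1}}$. The first of these affine subspaces is nonempty by (2.2), and the last has dimension $d$.

Suppose that $s_i^*\in[\delta_k,T_k]$. By (2.2), some $x'\in V_{J_{k+1}}$ satisfies $\|x'-x^*\|\le\chi T_{k+1}<\delta_k$. Hence $s_i(x')>0$, although $i\in J_k$. So $\dim V_{J_k}<\dim V_{J_{k+1}}$, and the first assertion follows. ∎

We measure the profit available from a point by a gradient projection step. Let $\Pi$ be the projection on $\Omega$. For $x\in\Omega$, put $w(x)=\Pi(x+g(x))-x$. Then $\langle g(x),w(x)\rangle\ge\|w(x)\|^2$, and $w(x)=0$ exactly when $x$ is a solution. Let $\alpha$ be the largest of $1,\frac12,\frac14,\dots$ such that

$$f(x+\alpha w(x))\ge f(x)+\tfrac\alpha2\|w(x)\|^2.\tag{2.4}$$

Define $x^+=x+\alpha w(x)\in\Omega$ and $\Delta(x)=f(x^+)-f(x)$. Thus $0\le\Delta(x)\le f^*-f(x)$, and $\Delta$ vanishes only at solutions.

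**LEMMA 2.2.** *If $x^k\in\Omega$, $x^k\to\bar x$ and $\Delta(x^k)\to0$, then $\bar x$ is a solution.*

*Proof.* Otherwise $w(\bar x)\ne0$, and (2.4) holds strictly at $\bar x$ for some $\bar\alpha\in\{1,\frac12,\dots\}$. By continuity it holds at $x^k$ with the same $\bar\alpha$ for large $k$. Hence $\liminf\Delta(x^k)\ge\bar\alpha\|w(\bar x)\|^2/2>0$. ∎

Next, let $z\in V_I$, and let numbers $\lambda_j\ge0$, $j\notin I$, be given. They will come from the derivatives of a penalty. Let $r$ be the orthogonal projection of $g(z)+\sum_{j\notin I}\lambda_ja_j$ on the subspace parallel to $V_I$. Choose $\lambda_j$, $j\in I$, so that $g(z)+\sum_{j=1}^m\lambda_ja_j=r$, and put

$$N=\sum_{j\in I}\max\{0,-\lambda_j\},\qquad \sigma(I)=\max_{j\in I}s_j^*,\qquad\sigma(\emptyset)=0.\tag{2.5}$$

Substituting this expression for $g(z)$ in $f^*-f(z)\le\langle g(z),x^*-z\rangle$, we obtain

$$f^*-f(z)+\sum_{j\notin I}\lambda_j\big(s_j^*-s_j(z)\big)\le\|r\|\,\|x^*-z\|+N\sigma(I).\tag{2.6}$$

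Finally, fix an unconstrained method $U$. We apply it to concave $C^1$ functions with compact upper level sets, defined on relatively open convex subsets of affine subspaces. We require only that the values of its iterates do not decrease and that their gradients in the subspace tend to zero. The gradient method with Armijo backtracking is an example. A method that reaches a maximizer is regarded as repeating it.

### Algorithm 2.1

Let $\psi(u)=\max\{0,1/u-1\}^3$ for $u>0$. On $F_I$ we use

$$\varphi_{I,t}(z)=f(z)-\sum_{j\notin I}\psi\big(s_j(z)/t\big),\qquad \lambda_j=-\psi'\big(s_j(z)/t\big)/t\quad(j\notin I).$$

This function is concave and has compact upper level sets in $F_I$. It differs from $f$ only where some slack outside $I$ is less than $t$, and its gradient in $V_I$ is $r$. The number $\lambda_j$ is a nonincreasing function of $s_j(z)$, positive exactly when $s_j(z)<t$.

Start with $t=t_0$, where $0<t_0\le\bar t/(\chi m)$.

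*Step 1.* Set $I=\emptyset$ and $\delta=\infty$.

*Step 2.* Apply $U$ to $\varphi_{I,t}$, from any point of $F_I$. At each iterate $z$, stop if $\Delta(z)=0$. Otherwise go to Step 3 as soon as

$$D\|r\|\le\Delta(z)/2.\tag{2.7}$$

*Step 3.* If $N>0$, replace $\delta$ by $\min\{\delta,\Delta(z)/(2N)\}$. Choose $i\notin I$ with the smallest slack $s_i(z)$.

*Step 4 (addition).* If $s_i(z)<t$, replace $I$ by the set of all constraints that vanish on $\Omega\cap V_{I\cup\{i\}}$, and go to Step 2. For a box, the new set is $I\cup\{i\}$.

*Step 5 (release).* Otherwise set $t=\delta/(2\chi^2m)$ and go to Step 1.

**LEMMA 2.3.** *At every execution of Step 3, at least one of the following holds:*

*(a) $N\sigma(I)\ge\Delta(z)/2$;*

*(b) $s_i(z)<t$ and $s_i^*\le mt$.*

*Proof.* Suppose that (a) fails. By (2.7), the right side of (2.6) is then less than $\Delta(z)\le f^*-f(z)$. Therefore

$$0\le\lambda_is_i^*\le\sum_{j\notin I}\lambda_js_j^*<\sum_{j\notin I}\lambda_js_j(z)\le t\sum_{j\notin I}\lambda_j\le mt\lambda_i .$$

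So $\lambda_i>0$, which means $s_i(z)<t$. Division by $\lambda_i$ gives $s_i^*\le mt$. ∎

**THEOREM 2.1.** *Algorithm 2.1 evaluates $f$ and $g$ only in $\Omega$. It executes Step 5 at most $d$ times and starts $U$ at most $(n+1)(d+1)$ times. Either it stops at a solution, or its last run of $U$ is infinite and stays in one open face $F_I$. In the second case, every accumulation point is a solution, belongs to $F_I$, and satisfies $s_j\ge t$ for all $j\notin I$.*

*Proof.* Feasibility is clear. Call a *cycle* the work that follows one execution of Step 1 and precedes the next. Consider a cycle with $\chi mt\le\bar t$, as is the case for the first one. By (2.2), each addition produces a nonempty face. Its dimension is smaller because $s_i(z)>0$. So the cycle contains at most $n+1$ runs of $U$.

Suppose that the cycle ends in Step 5, and let $\delta>0$ denote the final value of that parameter. At the last execution of Step 3, (b) fails, so (a) holds. Consider the first execution in the cycle at which (a) holds. There $N>0$ and

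$$\sigma(I)\ge\Delta(z)/(2N)\ge\delta .$$

Each index $i$ chosen earlier in the cycle satisfied (b), and so $s_i^*\le mt$. These indices define the closed face $\Omega\cap V_I$. By (2.2), $x^*$ is within $\chi mt$ of that face, whence $\sigma(I)\le\chi mt$.

Thus $[\delta,\chi mt]$ contains a slack of $x^*$. The next parameter $t'$ satisfies $\chi(\chi mt')=\delta/2$. In particular $t'<t$, and the argument applies to the next cycle. The intervals of the completed cycles satisfy the hypotheses of Lemma 2.1, so there are at most $d$ of them.

If the last run is infinite, its iterates stay in a compact subset of $F_I$ and satisfy $\Delta(z)<2D\|r\|\to0$. By Lemma 2.2, any accumulation point $\bar z\in F_I$ is a solution. Hence $g(\bar z)$ is orthogonal to $V_I$, and $r=0$ at $\bar z$ by continuity.

By (2.2), there is $x'\in\Omega\cap V_I$ at which all constraints with $s_j(\bar z)<t$ vanish. Then, at $\bar z$,

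$$0=\langle r,x'-\bar z\rangle=-\sum_{j\notin I}\lambda_js_j(\bar z).$$

So $\lambda_j=0$, that is, $s_j(\bar z)\ge t$, for every $j\notin I$. ∎

**Remarks.** (1) The final iterates have exactly the active set of their accumulation points. At these points the penalty vanishes together with its first two derivatives. Hence the local convergence theory of $U$ applies with the reduced Hessian of $f$ itself, when that exists.

(2) The parameter $t$ is never much smaller than the accuracy already reached. For a box, $m=2n$, $\chi^2=n$ and $N\le\Gamma:=\max_\Omega\|g\|_1$. As long as all iterates have $\Delta(z)\ge\eta$, we therefore have $t\ge\min\{t_0,\eta/(8n^2\Gamma)\}$, and each run ends by the time $\|r\|\le\eta/(2D)$.

(3) Unlike the method of [9], the algorithm need not increase $f$ at every step.

### Algorithm 2.2

The number of runs becomes linear if the constraints are chosen all at once. **From now on, $f$ is concave and continuously differentiable on all of $\mathbb R^n$.** We measure the error of a choice $I$ by

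$$\omega(I)=\max\big(\{s_j^*\mid j\in I\}\cup\{y_j^*\mid j\notin I\}\big).$$

An upper bound for $\omega(I)$ comes from the barrier function $B_t(x)=f(x)+t^2\sum_j\log s_j(x)$.

**LEMMA 2.4.** *Let $x$ be interior to $\Omega$, with $D\|\nabla B_t(x)\|\le t^2$. Then $I=\{j\mid s_j(x)\le t\}$ satisfies $\omega(I)\le(m+1)t$.*

*Proof.* By concavity and (2.3), $\langle g(x),x^*-x\rangle\ge\sum_jy_j^*s_j(x)$. Hence

$$t^2\ge\langle\nabla B_t(x),x^*-x\rangle\ge\sum_j\Big(y_j^*s_j(x)+t^2\frac{s_j^*}{s_j(x)}\Big)-mt^2 .$$

All terms of the sum are nonnegative. So $s_j^*\le(m+1)s_j(x)$ and $y_j^*\le(m+1)t^2/s_j(x)$. Use the first bound for $j\in I$ and the second for $j\notin I$. ∎

A lower bound comes from the external penalty function

$$\varphi(z)=f(z)-\sum_jv_j(z)^3,\qquad v_j(z)=\max\{0,-s_j(z)\}.$$

It is concave. Its upper level sets are compact, because $f$ lies below an affine function and $\max_jv_j$ grows at least linearly at infinity.

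For $z\in V_I$, take $\lambda_j=3v_j(z)^2$, $j\notin I$, so that $r$ is the gradient of $\varphi$ in $V_I$. For $z'\in\Omega$, put

$$E=3\sum_jv_j(z)^3+\max\{0,f(z')-f(z)\}-\|r\|\big(D+\|z-z'\|\big),\qquad N'=N+\sum_jv_j(z).$$

**LEMMA 2.5.** *For all $z\in V_I$ and $z'\in\Omega$, we have $E\le N'\omega(I)$.*

*Proof.* Since $\|x^*-z\|\le D+\|z-z'\|$, inequality (2.6) gives

$$f^*-f(z)+3\sum_jv_j(z)^3\le\|r\|\big(D+\|z-z'\|\big)+N\omega(I).$$

We have $f^*-f(z)\ge f(z')-f(z)$. Also $f^*-f(z)\ge-\omega(I)\sum_jv_j(z)$, by (2.3) and $z\in V_I$. Therefore

$$f^*-f(z)\ge\max\{0,f(z')-f(z)\}-\omega(I)\sum_jv_j(z).$$

The two displayed inequalities give the result. ∎

The algorithm starts with $0<t_1\le\bar t/(m+1)$. Round $k$ has three steps.

*Step 1.* Apply $U$ to $B_{t_k}$ until an iterate $x$ satisfies $D\|\nabla B_{t_k}(x)\|\le t_k^2$. Set $I_k=\{j\mid s_j(x)\le t_k\}$.

*Step 2.* Apply $U$ to $\varphi$ on $V_{I_k}$. At each iterate $z$, stop if $z\in\Omega$ and $w(z)=0$. Otherwise compute $E$ with $z'=(\Pi z)^+$, and go to Step 3 if $E>0$.

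*Step 3.* Set $\delta_k=E/N'$ and $t_{k+1}=\delta_k/(2\chi(m+1))$.

**THEOREM 2.2.** *Algorithm 2.2 has at most $n+1$ rounds, and the sets $I_k$ are distinct. Either it stops at a solution, or its last Step 2 is an infinite run of $U$ whose accumulation points are all solutions of (2.1).*

*Proof.* Step 1 is finite by the property required of $U$. If $t_k\le\bar t/(m+1)$, then $V_{I_k}$ is nonempty by (2.2). If Step 3 is reached, Lemmas 2.4 and 2.5 give $N'>0$ and

$$0<\delta_k\le\omega(I_k)\le T_k:=(m+1)t_k .$$

Moreover $\chi T_{k+1}=\delta_k/2$, so $t_{k+1}<t_k$ and $\omega(I_{k+1})<\omega(I_k)$. Thus no set is repeated. Each interval $[\delta_k,T_k]$ contains a slack or a multiplier of $x^*$. By Lemma 2.1, Step 3 is reached at most $d+(n-d)=n$ times.

In an infinite Step 2, the iterates are bounded, $r\to0$ and $E\le0$. Hence every $v_j(z)$ tends to zero, and so does $\max\{0,f(z')-f(z)\}$. Any accumulation point $\bar z$ is therefore feasible. Along the corresponding subsequence, $\Pi z\to\bar z$ and $\Delta(\Pi z)\to0$. Lemma 2.2 completes the proof. ∎

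## 3. IMPLEMENTATION WITH EXACT SOLVERS AND LOWER BOUNDS

Suppose now that $\Omega$ is known and that $f$ is accessible only through an exact unconstrained solver. A *request* consists of an affine subspace $V$ and a differentiable concave function $P:\mathbb R^n\to\mathbb R$, both chosen from the information received so far. The function $f+P$ must attain its maximum on $V$. The solver returns any maximizer $z$, called the *answer*, together with $f(z)$ and $g(z)$.

A request is an *evaluation* if $V$ is a point, and a *call* otherwise. This model includes maximization on the affine hull of a face, exact line searches, proximal steps, and the subproblems of differentiable penalty and augmented Lagrangian methods.

**THEOREM 3.1.** *For concave $C^1$ functions on $\mathbb R^n$, a deterministic algorithm can find an exact solution of (2.1):*

*(a) with one evaluation and at most $3n+2$ calls, namely at most $2n+2$ barrier or penalty problems and at most $n$ line searches;*

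*(b) alternatively, with finitely many evaluations and at most $n$ calls.*

*Proof.* (a) Evaluate at an interior point $c$. At the maximizer $x$ of $B_t$, we have $\langle\nabla B_t(x),c-x\rangle=0$, and so

$$t^2\sum_j\Big(\frac{s_j(c)}{s_j(x)}-1\Big)=\langle g(x),x-c\rangle\le\langle g(c),x-c\rangle\le D\|g(c)\|.$$

Thus $s_j(x)\ge\beta_j:=t^2s_j(c)/(mt^2+D\|g(c)\|)$. In the $j$-th term of $B_t$, replace the logarithm, below $\beta_j/2$, by its tangent at $\beta_j/2$. The resulting function is concave and differentiable on $\mathbb R^n$. Near $x$ it equals the strictly concave function $B_t$, so $x$ is its only maximizer. Hence Step 1 of Algorithm 2.2 takes one call.

In Step 2, one request gives a maximizer $z$ of $\varphi$ on $V_{I_k}$, where $r=0$. If $z\notin\Omega$, then $E>0$ with $z'=c$. If $z\in\Omega$ and $w=w(z)\ne0$, use one more call to maximize

$$f(z+\alpha w)-\tfrac12\alpha^2\langle g(z),w\rangle,\qquad\alpha\in\mathbb R .$$

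The derivative is strictly decreasing, positive at $0$ and nonpositive at $1$. So the maximizer lies in $(0,1]$ and gives $z'\in\Omega$ with $f(z')>f(z)$. Again $E>0$.

Each round therefore finds a solution or reaches Step 3. Lemma 2.5 allows any $z'\in\Omega$, so the count in Theorem 2.2 applies. There are at most $n+1$ rounds, and the last needs no line search.

(b) First compute $\Delta(v)$ at every vertex $v$, and stop if one is a solution. Otherwise, $\Delta(v)\le f^*-f(v)\le\|g(v)\|\,\|x^*-v\|$. So $x^*$ is at distance at least $\delta_0=\min_v\Delta(v)/\|g(v)\|>0$ from all vertices.

Run Algorithm 2.2 with the additional condition $\chi(m+1)t_1<\delta_0$. By (2.2), the subspace $V_{J_1}$ of Lemma 2.1 is not a point. Hence Step 3 is reached at most $n-1$ times.

Step 1 can be done by the gradient method, and $z'$ is found by backtracking. Both use only evaluations. Step 2 takes one request, since an exact maximizer is a solution or has $E>0$. ∎

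For the lower bounds, let $\mathcal C$ be the class of $C^\infty$ functions on $\mathbb R^n$ whose Hessians have all eigenvalues in $[-4/3,-2/3]$. For these functions, the answer to a request is unique and is characterized by stationarity. Thus an answer remains valid when $f$ is changed within $\mathcal C$, provided the value and gradient at that point are kept.

A *state* consists of a function $f\in\mathcal C$, a point $x$ and closed faces $G\subset H$ of $\Omega$ such that:

- $\sup\|\nabla^2f+\mathrm{Id}\|<1/3$, and $\nabla^2f=-\mathrm{Id}$ near $x$;
- $\dim G\ge1$, and $x$ is in the relative interior of $G$;
- every point of $H$ maximizes $\langle g(x),\cdot\rangle$ on $\Omega$.

In particular, $x$ solves (2.1). In the *initial state*, $G$ is an edge with midpoint $x$, $H=\Omega$, and $f(z)=-\|z-x\|^2/2$.

Let $e\ne0$ be parallel to $G$. If $G\ne H$, choose a face $G'$ with $G\subset G'\subset H$ and $\dim G'=\dim G+1$. Since $G$ is an intersection of facets of $H$, some facet $H'=H\cap\{s_j=0\}$ of $H$ contains $G$ but not $G'$. Choose $u$ with $x+u$ in the relative interior of $G'$. Then $\langle a_j,u\rangle>0$.

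We define three *moves*. Move A is also available when $G=H$.

| Move | $p$ | $h$ | New faces |
|---|---|---|---|
| A | $e$ | $0$ | $G,\ H$ |
| B | $u$ | $0$ | $G',\ H$ |
| C | $e$ | $a_j$ | $G,\ H'$ |

Given any open ball centered at $x$, take a $C^\infty$ function $\zeta$ that has compact support in the ball and equals $1$ near $x$. A move replaces $f$ and $x$ by

$$\tilde f(z)=f(z)+\varepsilon\,\zeta(z)\langle p-h,z-x\rangle,\qquad\tilde x=x+\varepsilon p.\tag{3.1}$$

The same $\varepsilon$ is used for the three moves.

**LEMMA 3.1.** *For all small $\varepsilon>0$, each move gives a state, with $\tilde x\ne x$ in the ball. If $G\ne H$ and a request has answer $x$ for $f$, then for at least one move its answer for $\tilde f$ is not $\tilde x$.*

*Proof.* For small $\varepsilon$, the conditions on the Hessian and on the position of $\tilde x$ hold, and $\nabla\tilde f(\tilde x)=g(x)-\varepsilon h$. For moves A and B, the gradient at the solution is therefore unchanged. For move C, both $\langle g(x),\cdot\rangle$ and $\langle-a_j,\cdot\rangle$ attain their maximum over $\Omega$ throughout $H'$. So each move gives a state.

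Suppose that the request $(V,P)$ has answer $\tilde x$ after every move. Since $x\in V$, move B shows that $u$ is parallel to $V$. Stationarity along $u$ for moves A and C then gives

$$\langle g(x)+\nabla P(x+\varepsilon e),u\rangle=0=\langle g(x)-\varepsilon a_j+\nabla P(x+\varepsilon e),u\rangle .$$

This contradicts $\langle a_j,u\rangle>0$. ∎

**THEOREM 3.2.** *Let $\Omega$ be any $n$-dimensional polytope.*

*(a) A deterministic algorithm that stops with the exact solution for every $f\in\mathcal C$ makes at least $n$ calls for some $f\in\mathcal C$, however many evaluations it uses.*

*(b) Let $M$ be any positive integer. For a randomized algorithm that uses fewer than $M$ evaluations and at most $1+(n-1)/6$ calls, there is $f\in\mathcal C$ on which it returns the exact solution with probability at most $2e^{-(n-1)/18}$.*

*(c) Suppose that a deterministic algorithm, using evaluations only, generates an infinite sequence in $\Omega$ which, for every $f\in\mathcal C$, eventually stays in the open face containing the solution. For each $d\in\{1,\dots,n\}$, there is $f\in\mathcal C$ for which that face has dimension $d$ and at least $d-1$ steps release an active constraint.*

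*Proof.* In (a) and (b), we append a final evaluation at the point returned.

(a) Suppose that the algorithm always makes at most $n-1$ calls. Starting from the initial state, we answer so that no past answer equals the current solution $x$.

If a request has an answer different from $x$, give it. Otherwise choose a ball around $x$ that contains no past answer. For an evaluation make move A, and for a call make the move supplied by Lemma 3.1. Then answer for the new function. Past answers remain valid. The lemma is applicable at every call, because $\dim H-\dim G$ starts at $n-1$ and decreases by at most one per call.

Choose the $i$-th perturbation so that its derivatives of order at most $i+1$ have norm at most $2^{-i}/4$. If the process never ends, the functions converge to a member of $\mathcal C$ consistent with all answers, and the algorithm does not stop on it. If the process ends, the final evaluation is not at the solution. Both cases contradict the hypothesis.

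(b) Put $\theta=e^{-(n-1)/18}$. We build a finite tree of states rooted at the initial state. Each path consists of $n$ blocks of $M+1$ states. Within a block, successive states are linked by move A. Between blocks, the tree branches into the three moves.

A run has finitely many answers. At each state we can therefore choose the ball so small that the following *exception* has probability at most $\theta/(n(M+1))$: the run on that state's function has an answer in the ball other than its center.

Choose a path uniformly, independently of the algorithm's random seed. With probability at least $1-\theta$, no exception occurs along it. For a fixed seed and a state $\nu$, let $\tau_\nu$ be the index of the first request answered by the solution of $\nu$, or $\infty$ if there is none.

In the absence of exceptions, the runs for $\nu$ and its successor coincide until request $\tau_\nu$ has been issued, and the earlier answers lie outside the ball. Thus $\tau_\nu$ is nondecreasing along the path. If the algorithm also succeeds at the leaf, then all $\tau_\nu$ are finite and index requests of the run at the leaf.

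One evaluation cannot serve as $\tau_\nu$ for two consecutive states, since their solutions differ. There are at most $M$ evaluations, so in each block some $\tau_\nu$ is a call.

For each seed, mark one move at every branching state $\nu$: the move that Lemma 3.1 supplies for request $\tau_\nu$, or an arbitrary move if $\tau_\nu=\infty$. The number $X$ of marked moves on the path is binomial with parameters $n-1$ and $1/3$. In a successful run without exceptions, each marked move increases $\tau_\nu$ strictly. Such a run has at least $1+X$ calls, and so $X\le(n-1)/6$.

By Hoeffding's inequality, this event has probability at most $e^{-2(n-1)/36}=\theta$. The average probability of success over the leaves is thus at most $2\theta$, and some leaf gives the required function.

(c) Answer the evaluations as in (a), with moves A so small that the solutions and their limit stay in the relative interior of $G$. Eventually a new iterate lies in that relative interior. Otherwise the limit function, whose solution is the limit of the solutions, would contradict the hypothesis.

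At that moment make move B, with a ball avoiding all past answers. Repeat until $\dim G=d$, and then keep the function fixed. The iterates visit, in order, open faces of dimensions $1,2,\dots,d$. Between consecutive visits some active constraint is released. ∎

Theorems 3.1(b) and 3.2(a) show that the optimal deterministic number of calls is exactly $n$. Part (c) shows that the number of releases in Theorem 2.1 is optimal to within one.

## 4. FINAL REMARKS

The finite reduction fails on a curved set as simple as the unit ball of $\mathbb R^n$, $n\ge2$. There, start with a solution $x$ on the sphere, with $g(x)=\gamma x$, $\gamma>0$, and Hessian $-\mathrm{Id}$. A perturbation like (3.1) moves the solution to any nearby unit vector $\tilde x\ne x$, with gradient $\tilde\gamma\tilde x$ for any $\tilde\gamma$ near $\gamma$. If $V$ contains $x$ and $\tilde x$, stationarity along $\tilde x-x$ holds for at most one $\tilde\gamma$, since $\langle\tilde x,\tilde x-x\rangle>0$. Every request can therefore be evaded. By the proof of Theorem 3.2(a), no deterministic algorithm always stops with the exact solution.

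Our bounds concern the number of subproblems. These become ill conditioned when $t$ is small, and we claim no bound on their cost that depends on $n$ alone. The vertex enumeration in Theorem 3.1(b) serves only to make the count exact; Algorithms 2.1 and 2.2 do not use it. We have not tested the algorithms numerically.

We do not know whether a number of requests polynomial in $n$ and $m$ suffices when $P$ is required to be quadratic.
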